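# Online Submodular Coordination against Reactive Environments: Algorithms and Exact Approximation Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well a robot team can track its optimal actions when it cannot outpace its environment. Existing guarantees for online submodular coordination need every robot to redraw its action in secret before the environment responds. We remove this assumption in two ways. First, the environment may see the current actions before choosing the objective. For objectives of curvature $c$ and $K$ actions per robot, the best achievable fraction of the optimum is then exactly $(1-c)\frac{K-(K-1)c}{K-c}$. A deterministic algorithm without communication attains it. Second, the environment may react one step late, while only a fraction $\lambda$ of the robots can change action per step. For large action sets, the best fraction for efficient algorithms is then exactly $(1-\lambda)(1-c)^2+\lambda(1-c)+c(1-e^{-\lambda})$. Beating it requires both exponentially many function evaluations and a number of shared secret random bits per step that is linear in the team size. The lower bounds hold even if one joint action is optimal at every step. One of them uses a new submodular function with exponentially many prescribed maximizers and gap $1-1/e$.

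## I. Introduction

Robot teams often work against opponents who watch them, in tasks such as:

- *Target Tracking*: How should pursuers maneuver if the targets see every turn they take?
- *Patrolling*: Where should guards stand if an intruder can check their posts before entering?
- *Sensing under Jamming*: Which bands should sensors use if a jammer detects the bands in use?

A standard model asks $N$ robots to solve

$$\max_{a_{i,t}\in\mathcal V_i,\ i=1,\dots,N} f_t(\{a_{1,t},\dots,a_{N,t}\}),\qquad t=1,\dots,T, \tag{1}$$

where $\mathcal V_i$ is robot $i$'s action set and the submodular function $f_t$ is revealed only after the robots act. Xu, Zhou, and Tzoumas [1] extended Sequential Greedy [2] to this setting. Their algorithm collects half of the sum of the per-step optima, up to a *tracking regret* of $\tilde O(\sqrt{NT(\Delta(T)+N)})$. Here $\Delta(T)$ counts how often the robots' optimal actions change.

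This guarantee assumes an environment slower than the robots. Its proof replaces the reward of a drawn action by its mean, so $f_t$ must be fixed before the draw. Yet [1, Remark 2] describes an environment that picks $f_t$ *after* observing the actions.

Against the best fixed action in hindsight, such an environment rules out learning. The benchmark of [1] leaves more room, because $\Delta(T)$ is defined through the optimum of each single step. An environment with small $\Delta(T)$ must keep a slowly changing joint action optimal, which limits how far it can devalue the actions it sees. We therefore ask: *what fraction of the optimum can the robots secure when they cannot outpace the environment?*

**Related Work.** To our knowledge, this question has not been studied. Three lines of work are close.

*a) Related Work in Online Submodular Coordination:* For objectives of curvature $c$, the ratio of [1] was improved to $(1-e^{-c})/c$ in [3] and to $1-c/e$ in [4]. The latter is optimal for efficient algorithms, even offline [6]. The recent algorithm of [5] exploits predictions and lets $f_t$ respond to *past* actions. All of these redraw every action at every step and need the draw to be hidden.

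*b) Related Work in Optimization with Limited Switching:* With expert advice, an adaptive adversary forces linear regret on learners that switch rarely [8]. Consistent submodular maximization limits the changes per step, but concerns a fixed function whose ground set grows [9], [10].

*c) Related Work in Hard Submodular Functions:* Hiding one optimal set gives the $1-1/e$ barrier for function evaluations [11]. Dobzinski and Vondrák [12] built *multi-peak* functions, which are maximal on exponentially many prescribed sets. In their construction, other sets of the same size retain at least $3/4$ of the maximum. We need $1-1/e$.

**Contribution.** We identify two thresholds:

$$\rho(c,K)\triangleq(1-c)\,\frac{K-(K-1)c}{K-c}, \tag{2}$$

$$\sigma(c,\lambda)\triangleq(1-\lambda)(1-c)^2+\lambda(1-c)+c\,(1-e^{-\lambda}). \tag{3}$$

The first applies when the environment sees the current actions. The second applies when it sees the past ones and a fraction $\lambda$ of the robots may change action per step. It runs from $\sigma(c,0)=(1-c)^2=\rho(c,\infty)$ to the known $\sigma(c,1)=1-c/e$. We give one algorithm for each setting (Section III), with these properties:

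- *Efficiency*: Each robot makes $O(K)$ function evaluations per step and need not know $c$ (Section IV-A).
- *Effectiveness*: The algorithms attain (2) and (3), with the same dependence on $N$, $T$, and $\Delta(T)$ as in [1] when tuned to a bound on $\Delta(T)$ (Section IV-B).
- *Optimality*: Any larger ratio incurs linear regret for exponentially many steps, even when $\Delta(T)=0$. For (2), this holds for every algorithm and every $K$. For (3), it holds for large $K$ unless the robots have both exponential computation and extensive shared randomness (Section V).

Our algorithms borrow the elimination of inconsistent hypotheses [14], the modular decomposition of [6], the non-oblivious weighting of [15] as used online in [3], [4], and the sleeping-experts technique [16]. The multi-peak construction uses deficiency functions resembling those behind the matroids of Balcan and Harvey [13].

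## II. Online Submodular Coordination against Reactive Environments

We use the notation:

- $\mathcal V$ is the union of the disjoint action sets $\mathcal V_1,\dots,\mathcal V_N$, where $|\mathcal V_i|\le K$ and $K\ge2$;
- a *joint action* is a set with exactly one action from each $\mathcal V_i$;
- $f(a)\triangleq f(\{a\})$ and $f(a\mid A)\triangleq f(A\cup\{a\})-f(A)$;
- $y(A)\triangleq\sum_{a\in A}y(a)$ for a vector $y\in\mathbb R^{\mathcal V}$;
- $\kappa\triangleq1-c$.

**Agents.** At step $t$, the robots execute a joint action $A_t=\{a_{1,t},\dots,a_{N,t}\}$. They may then evaluate $f_1,\dots,f_t$ on any subsets of $\mathcal V$. The initial joint action $A_0$ is arbitrary and fixed.

**Objective Function.** Every $f_t$ belongs to the following class. The case $c=1$ places no restriction on curvature.

**Definition 1** (Objectives with Curvature at Most $c$). For $c\in[0,1]$, $\mathcal F_c$ is the set of non-decreasing submodular functions $f:2^{\mathcal V}\to\mathbb R$ such that $f(\emptyset)=0$, $f(a)\le1$, and $f(a\mid A)\ge\kappa f(a)$ whenever $a\notin A$.

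**Environment.** The environment knows the algorithm and may randomize. At step $t$ it also knows the *history*: all actions, observations, and coin tosses of the robots in steps $1,\dots,t-1$.

**Problem Definition.** In both problems, the robots aim to maximize $\sum_tf_t(A_t)$.

**Problem 1** (Instant Reaction). The environment chooses $f_t\in\mathcal F_c$ after observing the history and $A_t$.

**Problem 2** (Limited Re-Selection). The environment chooses $f_t\in\mathcal F_c$ after observing the history only. For a given $\lambda\in(0,1]$, the algorithm must satisfy, in every environment,

$$\mathbb E\sum_{t=1}^T|A_t\setminus A_{t-1}|\le\lambda NT. \tag{4}$$

**Remark 1** (Interpretation). In Problem 2, one step is the environment's reaction time, and $\lambda$ is the fraction of the team that can change action in that time. Problem 1 also describes what *deterministic* algorithms can achieve against a predefined environment, since their actions can be computed in advance.

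## III. Screening-Based Coordination Algorithms

Both algorithms use a subroutine that discards actions that cannot be optimal.

### A. Screening the Actions

Define

$$\ell_t(a)\triangleq f_t(a\mid\mathcal V\setminus\{a\}),\qquad u_{i,t}\triangleq\max_{a\in\mathcal V_i}\ell_t(a).$$

We say that $a\in\mathcal V_i$ is *refuted* at step $t$ if $f_t(a)<u_{i,t}$. Such an action is worth less on its own than another action is worth in any company.

**Lemma 1** (Optimal Actions Survive). *Let $O=\{o_1,\dots,o_N\}$ maximize $f_t$ over joint actions. For every $i$,*

$$\kappa f_t(o_i)\ \le\ u_{i,t}\ \le\ f_t(o_i\mid O\setminus\{o_i\}).$$

*In particular, $o_i$ is not refuted at step $t$.*

The first inequality holds since $u_{i,t}\ge\ell_t(o_i)\ge\kappa f_t(o_i)$. The second holds since, for every $a\in\mathcal V_i$, optimality and submodularity give $f_t(o_i\mid O\setminus\{o_i\})\ge f_t(a\mid O\setminus\{o_i\})\ge\ell_t(a)$.

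**Algorithm 1** (Screening, for robot $i$). Time is divided into *epochs* of $L$ steps.

1. At the start of each epoch, set the candidate set $C_i\gets\mathcal V_i$.
2. After observing $f_t$, remove from $C_i$ all actions refuted at step $t$, unless this would empty $C_i$.

### B. The Screened Round-Robin (SRR) Algorithm

**Algorithm 2** (SRR, for robot $i$ in Problem 1).

1. At the start of each epoch, set $n(a)\gets0$ for all $a\in\mathcal V_i$.
2. At step $t$, execute an action $a_{i,t}\in C_i$ with smallest $n(\cdot)$, breaking ties in a fixed order.
3. Observe $f_t$, add $u_{i,t}$ to $n(a_{i,t})$, and update $C_i$.

**Intuition Behind SRR.** An unrefuted action is worth at least $\kappa^2$ times the optimal one. One factor $\kappa$ is lost because screening is inexact, and one to overlap with teammates. Taking turns makes the robot play its optimal action for about a $1/K$ share of the weighted time, which raises $\kappa^2$ to $\rho(c,K)$.

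### C. The Staggered Re-Selection (STAG) Algorithm

STAG uses the same expert algorithm as [1], namely FSF$^\star$ [17]. FSF$^\star$ is deterministic. Given reward vectors $v_1,\dots,v_T\in[0,1]^{\mathcal V_i}$ one at a time, it outputs full-support distributions $p_t$, each before seeing $v_t$. For every action sequence $o_1,\dots,o_T$ with $P$ changes [17, Corollary 1],

$$\sum_{t=1}^T\big(v_t(o_t)-\langle v_t,p_t\rangle\big)\le O\Big(\sqrt{T(P+1)\log(KT)}\Big). \tag{5}$$

Let $\theta\triangleq1-e^{-\lambda}\le\lambda$ and $h_t(A)\triangleq f_t(A)-\ell_t(A)$. The function $h_t$ is normalized, non-decreasing, and submodular.

**Algorithm 3** (STAG, for robot $i$ at step $t$ in Problem 2).

1. Get $p_{i,t}$ from the robot's FSF$^\star$. Let $x_{i,t}$ be $p_{i,t}$ conditioned on $C_i$.
2. Independently of the other robots, with probability $\lambda$ redraw $a_{i,t}\sim x_{i,t}$. Otherwise keep $a_{i,t}=a_{i,t-1}$. Execute the action and observe $f_t$.
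3. One robot draws and broadcasts $Z_t\in[0,\lambda]$ with density $e^{z-\lambda}/\theta$. Robot $i$ then puts each $a\in\mathcal V_i$ into a shared set $R_t$, independently with probability $1-e^{-Z_tx_{i,t}(a)}$.
4. For $a\in\mathcal V_i$, compute $r_t(a)\triangleq\theta\,h_t(a\mid R_t)+\lambda\,\ell_t(a)\in[0,\lambda]$.
5. Set $\tilde r_t(a)\triangleq r_t(a)$ for $a\in C_i$, and $\tilde r_t(a)\triangleq\langle r_t,x_{i,t}\rangle$ for $a\in\mathcal V_i\setminus C_i$. Input $\tilde r_t/\lambda$ to FSF$^\star$ and update $C_i$.

STAG satisfies (4) for each robot at each step. The robots that redraw earn the last two terms of (3). Screening lets the others, whose actions the environment knows, earn the first.

## IV. Performance Guarantees of SRR and STAG

### A. Computational Complexity

**Proposition 1** (Computational Complexity). *Per step, each robot makes $O(K)$ function evaluations. SRR also uses $O(K)$ arithmetic operations and no messages. STAG uses $O(K\log T)$ arithmetic operations and shares only $Z_t$ and $R_t$.*

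Indeed, screening needs $f_t(\mathcal V)$ and two evaluations per action. STAG's rewards need $f_t(R_t)$ and one more evaluation per action. FSF$^\star$ maintains $O(\log T)$ weights per action.

### B. Approximation Performance

Let $\mathrm{OPT}_t$ be the maximum of $f_t$ over joint actions. The next two definitions follow [1].

**Definition 2** ($\alpha$-Approximate Tracking Regret).

$$\mathrm{Reg}^\alpha_T\triangleq\sum_{t=1}^T\big(\alpha\,\mathrm{OPT}_t-f_t(A_t)\big).$$

**Definition 3** (Total Adversarial Effect). $\Delta(T)$ is the minimum of $\sum_{t<T}|O_{t+1}\setminus O_t|$ over all sequences of joint actions with $f_t(O_t)=\mathrm{OPT}_t$ for every $t$.

The bound of [1] holds for any choice among tied maximizers, which is why we take the minimum. Section V also treats unique maximizers.

**Theorem 1** (Approximation Performance of SRR). *In Problem 1, for every sequence of objectives,*

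$$\mathrm{Reg}_T^{\rho(c,K)}\le NK\lceil T/L\rceil+2L\,\Delta(T).$$

**Theorem 2** (Approximation Performance of STAG). *In Problem 2, for every environment,*

$$\mathbb E\,\mathrm{Reg}_T^{\sigma(c,\lambda)}\le\frac{NK}{\lambda}\Big\lceil\frac TL\Big\rceil+L\,\mathbb E\Delta(T)+O\Big(\lambda\sqrt{NT(\mathbb E\Delta(T)+N)\log(KT)}\Big).$$

Suppose an upper bound $\bar\Delta\le NT$ on $\Delta(T)$ is known. Take $L=\lceil\sqrt{KNT/(\lambda(\bar\Delta+N))}\rceil$, with $\lambda=1$ for SRR. Together with the trivial bound $NT$, the two regrets become

$$O\Big(\sqrt{KNT(\bar\Delta+N)}\Big)\qquad\text{and}\qquad\tilde O\Big(\sqrt{KNT(\bar\Delta+N)/\lambda}\Big).$$

Without such a bound, SRR with $L=\lceil K/\epsilon\rceil$ has regret at most $\epsilon NT+O(K(\Delta(T)+N)/\epsilon)$ for any $\epsilon\in(0,1]$.

## V. Optimality of the Guarantees

In this section every robot has exactly $K$ actions.

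### A. Instant Reaction

**Theorem 3** (Optimality of SRR). *Let $\epsilon>0$ and $\alpha=\rho(c,K)+\epsilon\le1$. There are $\gamma>0$ and $N_0$, depending only on $\epsilon$, such that the following holds for $N\ge N_0$ and $T\le e^{\gamma N}$. For every algorithm for Problem 1, some environment has*

$$\Delta(T)=0\qquad\text{and}\qquad\mathbb E\,\mathrm{Reg}^\alpha_T\ge\epsilon NT/4.$$

*If $c>0$ and the algorithm makes at most $e^{\gamma N}$ function evaluations, every $f_t$ can also be given a unique maximizer.*

Since $\rho(1,K)=0$, the $1/2$ guarantee of [1] cannot extend to the environment of [1, Remark 2] read literally. It survives for all $K$ precisely when $c\le1-1/\sqrt2$.

**Remark 2** (When Randomization Is Needed). For modular objectives it is not needed, since $\rho(0,K)=1$. For general submodular objectives, no deterministic algorithm secures any positive ratio, although deterministic algorithms reach $1-1/e-\epsilon$ offline [7]. With unique maximizers the obstacle is purely computational: replaying the previous maximizer gives $\mathrm{Reg}^1_T\le\Delta(T)+N$.

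### B. Limited Re-Selection

**Theorem 4** (Optimality of STAG). *Let $\epsilon>0$ and $\alpha=\sigma(c,\lambda)+\epsilon\le1$. There are $\gamma>0$, $K_0$, and $N_0$, depending only on $\epsilon$, such that the following holds for $K\ge K_0$, $N\ge N_0$, and $T\le e^{\gamma N}$. Consider any algorithm for Problem 2 with at least one of these properties:*

*(a) it makes at most $e^{\gamma N}$ function evaluations;*

*(b) given the history, the law of each $A_t$ is a mixture of at most $e^{\gamma N}$ product distributions.*

*Then some environment has*

$$\Delta(T)=0\qquad\text{and}\qquad\mathbb E\,\mathrm{Reg}^\alpha_T\ge\epsilon NT/4.$$

*Under (a) with $c>0$, every $f_t$ can also be given a unique maximizer.*

Property (b) allows unlimited computation, private coins, and $\gamma N$ fresh shared secret bits per step. For that case, the environment keeps exponentially many joint actions optimal at once, and abandons those the robots are about to approach. It does so with the following functions.

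**Proposition 2** (Multi-Peak Functions with Gap $1-1/e$). *Let $0<\delta\le1/10$, $N\ge10$, $b=\lceil\delta N\rceil$, and $D=N-2b$. Let $\mathcal B$ be any family of $N$-element subsets of $\mathcal V$, any two of which share at most $\delta^3N$ elements. There is a normalized, non-decreasing, submodular $g_{\mathcal B}:2^{\mathcal V}\to[0,N-3b]$ such that:*

*(i) $g_{\mathcal B}(Y)=N-3b$ if $|B\setminus Y|\le b$ for some $B\in\mathcal B$;*

*(ii) $g_{\mathcal B}(Y)=\min\{D-D(1-1/D)^{|Y|},\,N-3b\}$ if $|Y|>N/\delta$, or if $|Y\cap B|\le b$ for all $B\in\mathcal B$.*

**Remark 3** (Dropping Both Restrictions). With neither (a) nor (b), the threshold can be beaten. Run FSF$^\star$ on all $K^N$ joint actions with rewards $f_t/N$, and let the whole team redraw from it with probability $\lambda$. By (5), this attains the ratio $\lambda>\sigma(1,\lambda)$ with regret $\tilde O(N\sqrt{NT(\Delta(T)+1)})$.

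**Remark 4** (Robots Should Not Re-Plan Together). Suppose the whole team keeps its actions in a $1-\lambda$ fraction of the steps. Under (a) or (b), inequality (13) below caps its ratio at $(1-\lambda)\sigma(c,0)+\lambda\sigma(c,1)$. This is strictly less than $\sigma(c,\lambda)$ for $c>0$ and $\lambda<1$.

Table I evaluates the thresholds. For general objectives, keeping the factor $1/2$ of [1] takes $\lambda\ge\ln2\approx0.69$.

**Table I.** Values of (2) and (3).

| $c$ | $\rho(c,2)$ | $\rho(c,8)$ | $\rho(c,\infty)$ | $\sigma(c,\frac14)$ | $\sigma(c,\frac12)$ | $\sigma(c,1)$ |
|---|---|---|---|---|---|---|
| 0.25 | 0.750 | 0.605 | 0.563 | 0.665 | 0.755 | 0.908 |
| 0.5 | 0.500 | 0.300 | 0.250 | 0.423 | 0.572 | 0.816 |
| 1 | 0 | 0 | 0 | 0.221 | 0.393 | 0.632 |

## VI. Conclusion

**Summary.** We found the fraction of the optimum that a team can track against a fast environment. It is $\rho(c,K)$ when the environment sees the current actions, and $\sigma(c,\lambda)$ for large action sets when it is one step behind a team that re-selects at rate $\lambda$. Screening attains the first together with round-robin, and the second together with staggered re-selection.

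**Future Work.** Two questions are not settled here.

*a) Small Action Sets:* Theorem 2 holds for every $K$, but Theorem 4 matches it only for large $K$.

*b) Unknown Adversarial Effect:* Our square-root rates tune $L$ to a bound on $\Delta(T)$. We do not know whether this is avoidable in Problem 1.

## Appendix

In Appendices A and B, fix maximizers $O_t=\{o_{1,t},\dots,o_{N,t}\}$ that attain $\Delta(T)$. Call an epoch *quiet* for robot $i$ if $o_{i,t}$ is constant during it. At most $\Delta(T)$ robot–epoch pairs are not quiet. In a quiet epoch, Lemma 1 keeps the optimal action in $C_i$, so every refuted action is removed.

### A. Proof of Theorem 1

The case $c=1$ is trivial, so let $\kappa>0$. Fix a step and drop the index $t$. We use the notation:

- $I\triangleq\{i:a_i=o_i\}$;
- $\chi_i\triangleq\mathbf 1(a_i\text{ is refuted})$;
- $\beta\triangleq(1-\kappa^2)/(K-1+\kappa)$.

Direct calculation from (2) gives $1-\rho=(K-1)\beta$ and $\rho/\kappa-\kappa=\beta$. In particular, $(K-1)\beta\le1$. We have:

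$$f(A)\ge f(A\cap O)+\sum_{i\notin I}\ell(a_i)\ge f(A\cap O)+\sum_{i\notin I}(\kappa u_i-\chi_i), \tag{6}$$

$$f(O)\le f(A\cap O)+\sum_{i\notin I}f(o_i)\le f(A\cap O)+\sum_{i\notin I}u_i/\kappa, \tag{7}$$

$$f(A\cap O)\ge\sum_{i\in I}f(o_i\mid O\setminus\{o_i\})\ge\sum_{i\in I}u_i. \tag{8}$$

In each line, the first inequality is submodularity. The second inequality in (6) holds since an unrefuted action has $\ell(a_i)\ge\kappa f(a_i)\ge\kappa u_i$, and since $u_i\le1$. The second inequalities in (7) and (8) are Lemma 1. Combining the three lines,

$$\rho f(O)-f(A)\le\sum_{i=1}^N\Big[\beta u_i\big(1-K\,\mathbf 1(a_i=o_i)\big)+\chi_i\Big].$$

Now sum robot $i$'s term over one epoch. Each term is at most $2$, so any epoch contributes at most $2L$.

Suppose the epoch is quiet, with optimal action $o$. An action $a$ is played only when $n(a)\le n(o)$, so $n(a)\le n(o)+1$ at the end of the epoch. Hence

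$$\sum_t\beta u_{i,t}\big(1-K\,\mathbf 1(a_{i,t}=o)\big)=\beta\sum_{a\in\mathcal V_i}\big(n(a)-n(o)\big)\le\beta(K-1)\le1.$$

Also $\sum_t\chi_{i,t}\le K-1$, because each refuted play removes an action other than $o$. A quiet epoch thus contributes at most $K$. Summing over robots and epochs completes the proof. ∎

### B. Proof of Theorem 2

We use the notation:

- $x_t\in[0,1]^{\mathcal V}$ is the concatenation of the $x_{i,t}$;
- $F_t\subseteq A_t$ is the set of actions redrawn at step $t$;
- $\chi_{i,t}\triangleq\mathbf 1(a_{i,t-1}\text{ is refuted at step }t)$.

**The robots' value.** Condition on the history and on $f_t$, and drop $t$ from $x,h,\ell,r,R,F$. Let $Q_z$ contain each action $a$ independently with probability $1-e^{-zx(a)}$, and put $H(z)\triangleq\mathbb E\,h(Q_z)$. Then $H(0)=0$ and $H'(z)=\sum_ax(a)\,\mathbb E\,h(a\mid Q_z)$. Therefore

$$\mathbb E\big[\langle r,x\rangle+\theta h(R)\big]=\lambda\langle\ell,x\rangle+\int_0^\lambda e^{z-\lambda}\big(H'(z)+H(z)\big)\,dz=\lambda\langle\ell,x\rangle+H(\lambda).$$

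For any fixed $Y\subseteq\mathcal V\setminus\mathcal V_i$, submodularity and $1-e^{-y}\le y$ give

$$\mathbb E\,h\big(Y\cup(Q_\lambda\cap\mathcal V_i)\big)\le h(Y)+\lambda\sum_{a\in\mathcal V_i}x(a)\,h(a\mid Y)=\mathbb E\,h\big(Y\cup(F\cap\mathcal V_i)\big).$$

Replacing one robot's part at a time yields $H(\lambda)\le\mathbb E\,h(F)\le\mathbb E\,h(A_t)$. Also, $\mathbb E\,\ell(A_t)=(1-\lambda)\ell(A_{t-1})+\lambda\langle\ell,x\rangle$. Thus

$$\mathbb E f_t(A_t)\ge(1-\lambda)\ell(A_{t-1})+\mathbb E\big[\langle r,x\rangle+\theta h(R)\big]. \tag{9}$$

**The optimal value.** The next two bounds hold for every realization, so $O_t$ may depend on the future. We have:

$$r(O_t)+\theta h(R)\ge\theta h(O_t)+\lambda\ell(O_t)=\theta\,\mathrm{OPT}_t+(\lambda-\theta)\ell(O_t)\ge(c\theta+\kappa\lambda)\,\mathrm{OPT}_t, \tag{10}$$

$$\ell(A_{t-1})+\sum_i\chi_{i,t}\ge\kappa\sum_iu_{i,t}\ge\kappa^2\sum_if_t(o_{i,t})\ge\kappa^2\,\mathrm{OPT}_t. \tag{11}$$

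Here (10) holds since $\sum_{o\in O_t}h(o\mid R)\ge h(O_t)-h(R)$ and $\ell(O_t)\ge\kappa\,\mathrm{OPT}_t$. Inequality (11) holds from the argument for (6), Lemma 1, and submodularity.

Add $(1-\lambda)$ times (11) to (10), take expectations, and subtract (9). This gives

$$\mathbb E\,\mathrm{Reg}_T^{\sigma}\le\mathbb E\sum_{i,t}\big[r_t(o_{i,t})-\langle r_t,x_{i,t}\rangle+(1-\lambda)\chi_{i,t}\big].$$

**Summation.** By construction, $\langle r_t,x_{i,t}\rangle=\langle\tilde r_t,p_{i,t}\rangle$. So each bracket equals

$$\big[\tilde r_t(o_{i,t})-\langle\tilde r_t,p_{i,t}\rangle\big]+\big[r_t(o_{i,t})-\tilde r_t(o_{i,t})+(1-\lambda)\chi_{i,t}\big].$$

By (5), Cauchy–Schwarz, and Jensen's inequality, the first parts total $O(\lambda\sqrt{NT(\mathbb E\Delta(T)+N)\log(KT)})$ in expectation.

Each second part is at most $1$, so epochs that are not quiet contribute at most $L\Delta(T)$. In a quiet epoch, $o_{i,t}\in C_i$, so the second part equals $(1-\lambda)\chi_{i,t}$.

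To bound these terms, fix a robot $i$, an epoch, and an action $a\in\mathcal V_i$. Let $\tau$ be the first step of the epoch at which $a$ is refuted, if there is one. Let $\tau+\xi$ be the robot's first redraw after step $\tau$, extending its coin sequence beyond $T$ if needed. Since $\tau$ is a stopping time, $\xi$ is geometric with mean $1/\lambda$.

If the epoch is quiet, $a$ cannot be drawn again in it after step $\tau$. Hence the steps of the epoch with $a_{i,t-1}=a$ and $\chi_{i,t}=1$ lie in $[\tau,\tau+\xi]$. Summing over $a$, the expected contribution of the pair on the event that it is quiet is at most $(1-\lambda)K(1+1/\lambda)\le K/\lambda$. There are $N\lceil T/L\rceil$ pairs. ∎

### C. Proof of Theorem 3

Here and in Appendices E and F, put $\delta\triangleq\epsilon/20$ and $\gamma\triangleq\delta^6/10$, and let $N$ be large in terms of $\epsilon$. Unique maximizers are treated in Appendix F.

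Let $k\triangleq\lceil N/K+\delta N\rceil\le N$. For a joint action $S$, define

$$f^S(A)\triangleq\kappa^2|A\cap S|+c\kappa\min\{|A\cap S|,k\}+\kappa|A\setminus S|+c\min\{|A\setminus S|,N-k\}.$$

This function is submodular. Its marginal gains lie in $[\kappa^2,\kappa]$ on $S$ and in $[\kappa,1]$ outside $S$, so $f^S\in\mathcal F_c$.

Every joint action $A$ has $f^S(A)\le\kappa N+c(N-k)=N-ck$, with equality if $|A\cap S|\le k$. Meanwhile, $f^S(S)=\kappa^2N+c\kappa k$.

The environment plays $f_t=f^{A_t}$. Since $\kappa^2+c\kappa/K=\rho\,(1-c/K)$, the regret at each step is

$$\alpha(N-ck)-\kappa^2N-c\kappa k\ \ge\ \epsilon N(1-c/K)-2(\delta N+1)\ \ge\ 0.4\,\epsilon N-2.$$

Fix any realized $A_1,\dots,A_T$, and let $O$ be a uniformly random joint action. By Hoeffding's inequality, the probability that $|O\cap A_t|>k$ for some $t$ is at most $Te^{-2\delta^2N}<1$. So some joint action maximizes every $f_t$, and $\Delta(T)=0$. ∎

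### D. Proof of Proposition 2

Call $Y\subseteq\mathcal V$ *small* if $|Y|\le N/\delta$. Call $J\subseteq\mathcal B$ *admissible* if $|J|\le2/\delta^2$, and write $\cup J$ for the union of its members. For admissible $J$,

$$|{\cup J}|\ge N|J|-\tbinom{|J|}2\delta^3N\ge(N-b)|J|. \tag{12}$$

For small $Y$ and $d\in\{1,\dots,D-1\}$, define

$$v_d(J,Y)\triangleq d|J|-|({\cup J})\setminus Y|,\qquad\nu_d(Y)\triangleq\max_{J\text{ admissible}}v_d(J,Y)\ge0.$$

By (12), $v_d(J,Y)\le|Y|-b|J|$. So every maximizer has $|J|\le1/\delta^2$, and the union of two maximizers is admissible, even for different $d$ and $Y$. Since $v_d(\cdot,Y)$ is supermodular, there is a largest maximizer $J_d(Y)$.

**Step 1: Nesting.** Let $d\le D-2$, and let $Y\subseteq Y'$ be small sets with $|Y'\setminus Y|\le1$. We claim that $J_d(Y')\subseteq J_{d+1}(Y)$.

Write $J=J_d(Y')$ and $J'=J_{d+1}(Y)$, and suppose $J\not\subseteq J'$. Then

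$$\begin{aligned}v_{d+1}(J\cup J',Y)-v_{d+1}(J',Y)&\ge v_{d+1}(J,Y)-v_{d+1}(J\cap J',Y)\\&\ge v_d(J,Y')-v_d(J\cap J',Y')+|J\setminus J'|-1\ \ge\ 0.\end{aligned}$$

The first inequality is supermodularity. The second holds since $Y'$ has at most one extra element. The third holds since $J$ is a maximizer and $J\setminus J'\ne\emptyset$. Thus $J\cup J'$ is a maximizer larger than $J'$, a contradiction.

For $a\notin Y$, let $d_a(Y)$ be the least $d\le D-1$ with $a\in\cup J_d(Y)$, or $D$ if there is none. The claim has two consequences:

- $a\in\cup J_d(Y)$ if and only if $d\ge d_a(Y)$;
- $d_a(Y\cup\{a'\})\ge d_a(Y)-1$ for any $a'\ne a$ such that $Y\cup\{a'\}$ is small.

**Step 2: A supermodular product.** For small $Y$, with $0^0=1$, define

$$G(Y)\triangleq\Big(1-\frac1D\Big)^{|Y|}\ \prod_{d=1}^{D-1}\Big(1-\frac1{d^2}\Big)^{\nu_d(Y)}.$$

Adding $a\notin Y$ raises $v_d(J,Y)$ by $\mathbf 1(a\in\cup J)$. As $v_d$ is integer-valued, $\nu_d$ rises by one if $d\ge d_a(Y)$ and is unchanged otherwise. The telescoping identity

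$$\prod_{d=m}^{D-1}\Big(1-\frac1{d^2}\Big)=\frac{1-1/m}{1-1/D}$$

then gives $G(Y\cup\{a\})=G(Y)\,(1-1/d_a(Y))$ whenever $Y\cup\{a\}$ is small. So $G$ is non-increasing.

Next let $a,a'\notin Y$ be distinct, with $Y\cup\{a,a'\}$ small. The supermodular inequality for $(Y,a,a')$ is symmetric in $a$ and $a'$, so assume $d_{a'}(Y)\le d_a(Y)$. With $Y'=Y\cup\{a'\}$, Step 1 gives

$$G(Y')-G(Y'\cup\{a\})=\frac{G(Y)\,(1-1/d_{a'}(Y))}{d_a(Y')}\le\frac{G(Y)}{d_a(Y)}\cdot\frac{d_a(Y)-1}{d_a(Y')}\le\frac{G(Y)}{d_a(Y)}.$$

The right side equals $G(Y)-G(Y\cup\{a\})$. So $G$ is supermodular on small sets.

**Step 3: Truncation.** Put $g_{\mathcal B}(Y)\triangleq\min\{D-DG(Y),\,D-b\}$ for small $Y$, and $g_{\mathcal B}(Y)\triangleq D-b$ otherwise. Note that $D-b=N-3b$.

If $|Y|\ge N/\delta-2$, then $(1-1/D)^{|Y|}\le e^{1-1/\delta}\le\delta\le b/D$. So $g_{\mathcal B}$ equals $D-b$ on $Y$ and all its supersets. For smaller $Y$, monotonicity and the submodular inequality for $(Y,a,a')$ follow from Step 2, because truncation by a constant preserves them. Hence $g_{\mathcal B}$ is non-decreasing and submodular.

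**Step 4: The values.** Suppose $Y$ is small and $|Y\cap B|\le b$ for all $B\in\mathcal B$. By (12), $v_d(J,Y)\le(d-N+2b)|J|\le0$, so every $\nu_d(Y)$ vanishes. With Step 3, this proves (ii), and also $g_{\mathcal B}(\emptyset)=0$.

For (i), by monotonicity assume $Y\subseteq B$, and let $j=|B\setminus Y|\le b$. Taking $J=\{B\}$ gives $\nu_d(Y)\ge d-j$. Hence

$$G(Y)\le\Big(1-\frac1D\Big)^{N-j}\prod_{m=j+1}^{D}\ \prod_{d=m}^{D-1}\Big(1-\frac1{d^2}\Big)=\Big(1-\frac1D\Big)^{N-D}\,\frac jD\le\frac bD,$$

and $g_{\mathcal B}(Y)=D-b$. ∎

### E. Proof of Theorem 4

Let $K_0\triangleq2/\delta^3$, and take $b$, $D$, and $g_{\mathcal B}$ from Proposition 2. For a joint action $S$, define

$$f^{S,\mathcal B}(A)\triangleq\kappa^2|A\cap S|+c\kappa\min\{|A\cap S|,b\}+\kappa|A\setminus S|+c\,g_{\mathcal B}(A\setminus S).$$

By (ii), $g_{\mathcal B}$ equals $1$ on singletons. So $f^{S,\mathcal B}\in\mathcal F_c$, as in Appendix C.

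Every joint action has value at most $\kappa N+c(N-3b)$. By (i), this value is attained by every joint action $B\in\mathcal B$ with $|B\cap S|\le b$.

Call step $t$ *good* if $f_t=f^{A_{t-1},\mathcal B}$ for a nonempty family $\mathcal B$ of joint actions, each sharing at most $b$ actions with $A_{t-1}$ and at most $b$ with $A_t$. Let $m_t\triangleq|A_t\setminus A_{t-1}|$. At a good step, $\mathrm{OPT}_t\ge N-3b$. Moreover, (ii) gives

$$g_{\mathcal B}(A_t\setminus A_{t-1})\le\sum_{j=0}^{m_t-1}(1-1/D)^j\le1+N(1-e^{-m_t/N}),$$

and therefore

$$f_t(A_t)\le N\sigma(c,m_t/N)+b+1. \tag{13}$$

Suppose every step is good with probability at least $1-p$. All values of joint actions lie in $[0,N]$, and $\sigma(c,\cdot)$ is concave and non-decreasing. So (13), (4), and Jensen's inequality give

$$\mathbb E\,\mathrm{Reg}^\alpha_T\ge(\epsilon N-4b-1-2pN)\,T\ge(0.8\,\epsilon N-5-2pN)\,T.$$

It remains to give environments with $\Delta(T)=0$ and $p\to0$ as $N\to\infty$.

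**Case (a).** The environment draws a uniformly random joint action $O$. It plays $f^{A_{t-1},\{O\}}$ if $|O\cap A_{t-1}|\le b$, and the zero function otherwise. Then $O$ is always optimal.

Consider a *reference run*, with the same coins for the algorithm and with $f_t=f^{A_{t-1},\emptyset}$. This run is independent of $O$. List its joint actions $A_0,\dots,A_T$. For each evaluation $f_t(Y)$ that it makes, also list $Y\setminus A_{t-1}$ if that set is small.

The list has at most $3e^{\gamma N}$ sets. For each, the size of its intersection with $O$ is a sum of $N$ independent indicators, with mean at most $N/(\delta K)\le\delta N/2$. By Hoeffding's inequality, all these sizes are at most $b$, except with probability $p=3e^{\gamma N-\delta^2N/2}$.

On that event, (ii) and induction on the evaluations show that the actual run equals the reference run. All its steps are then good.

**Case (b).** Two independent uniform joint actions share more than $\delta^3N$ actions with probability at most $e^{-\delta^6N/2}$. By a union bound, there is a family $\mathcal B_0$ of $\lfloor e^{\delta^6N/4}\rfloor$ joint actions that satisfies the hypothesis of Proposition 2.

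Let $y\in[0,1]^{\mathcal V}$ have $y(\mathcal V)=N$. Then at most $4/\delta$ members $B\in\mathcal B_0$ have $y(B)>b/2$. Otherwise, $j=\lceil4/\delta\rceil$ of them would have a union of $y$-weight at least

$$jb/2-\tbinom j2\delta^3N\ge2N-(8\delta+2\delta^2)N>N.$$

At step $t$, the environment considers the indicator vector of $A_{t-1}$ and the marginal vector of each product component of the law of $A_t$. It obtains $\mathcal B_t$ from $\mathcal B_{t-1}$ by deleting every $B$ with $y(B)>b/2$ for one of these vectors $y$. It then plays $f^{A_{t-1},\mathcal B_t}$.

At most $(8/\delta)e^{2\gamma N}<|\mathcal B_0|$ members are ever deleted. So $\mathcal B_T$ is nonempty, and its members maximize every $f_t$. Hence $\Delta(T)=0$.

Under each product component, $|A_t\cap B|$ is a sum of independent indicators with mean at most $b/2$, for every $B\in\mathcal B_t$. By Hoeffding's inequality and a union bound, step $t$ is good except with probability $p=|\mathcal B_0|\,e^{-\delta^2N/2}$, which tends to $0$. ∎

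### F. Unique Maximizers in Theorems 3 and 4(a)

Let $c>0$. For a joint action $O$, define

$$\phi_O(A)\triangleq\kappa|A|+\frac{c}{2|\mathcal V|}\Big(|A|\,(2|\mathcal V|-|A|)+\mathbf 1(A=O)\Big).$$

The quadratic term has second differences $-2$, and the indicator changes these by at most $1$. So $\phi_O$ is submodular. Its marginal gains lie in $[\kappa,1]$, so $\phi_O\in\mathcal F_c$. Among joint actions, $O$ is its only maximizer.

For Theorem 4(a), start from the environment of Case (a). For Theorem 3, draw $O$ uniformly, and play $f^{A_t}$ if $|O\cap A_t|\le k$ and the zero function otherwise. The reference run for Theorem 3 always plays $f^{A_t}$.

In both cases, replace each $f_t$ by $(1-1/N)f_t+\phi_O/N\in\mathcal F_c$. Then $O$ is the unique maximizer at every step. Make the same replacement in the reference run, but omit the indicator from $\phi_O$, so that this run remains independent of $O$.

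The two runs coincide unless a failure event of Appendix C or E occurs, or the reference run evaluates a function at $O$ itself. The latter has probability at most $e^{\gamma N}K^{-N}$, so the total failure probability still tends to $0$. The replacement changes the value of each joint action by at most $1$, and hence the regret by at most $2T$. In both cases the expected regret is at least $(0.4\,\epsilon-o(1))NT\ge\epsilon NT/4$. ∎

## References

[1] Z. Xu, H. Zhou, and V. Tzoumas, "Online submodular coordination with bounded tracking regret: Theory, algorithm, and applications to multi-robot coordination," *IEEE Robotics and Automation Letters*, 2023. arXiv:2209.12429.

[2] M. L. Fisher, G. L. Nemhauser, and L. A. Wolsey, "An analysis of approximations for maximizing submodular set functions–II," *Mathematical Programming Study*, 1978.

[3] Q. Zhang, Z. Wan, Y. Yang, L. Shen, and D. Tao, "Near-optimal online learning for multi-agent submodular coordination: Tight approximation and communication efficiency," arXiv:2502.05028, 2025.

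[4] Q. Zhang, Y. Sun, C. Jin, X. Zhang, Y. Shu, P. Zhao, L. Shen, and D. Tao, "Effective policy learning for multi-agent online coordination beyond submodular objectives," arXiv:2509.22596, 2025.

[5] P. Sharma, A. Navsalkar, Z. Xu, and V. Tzoumas, "Optimistic distributed submodular coordination with applications to multi-target tracking with multiple robots," arXiv:2610.19417, 2026.

[6] M. Sviridenko, J. Vondrák, and J. Ward, "Optimal approximation for submodular and supermodular optimization with bounded curvature," *Mathematics of Operations Research*, 2017.

[7] N. Buchbinder and M. Feldman, "Deterministic algorithm and faster algorithm for submodular maximization subject to a matroid constraint," *FOCS*, 2024.

[8] J. Altschuler and K. Talwar, "Online learning over a finite action set with limited switching," *COLT*, 2018.

[9] S. Fu, Q. Zhang, and D. Tao, "A sharp barrier of consistent submodular maximization: Any improvement over $2-\sqrt2$ entails exponential queries or linear recourse," arXiv:2609.09986, 2026.

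[10] E. Balkanski, P. Dütting, F. Fusco, S. Lattanzi, A. Norouzi-Fard, O. Svensson, and M. Zadimoghaddam, "Consistent submodular maximization with full foresight," arXiv:2611.06223, 2026.

[11] G. L. Nemhauser and L. A. Wolsey, "Best algorithms for approximating the maximum of a submodular set function," *Mathematics of Operations Research*, 1978.

[12] S. Dobzinski and J. Vondrák, "On the hardness of welfare maximization in combinatorial auctions with submodular valuations," arXiv:1202.2792, 2012.

[13] M.-F. Balcan and N. J. A. Harvey, "Learning submodular functions," *STOC*, 2011.

[14] N. Littlestone, "Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm," *Machine Learning*, 1988.

[15] Y. Filmus and J. Ward, "Monotone submodular maximization over a matroid via non-oblivious local search," *SIAM Journal on Computing*, 2014.

[16] Y. Freund, R. E. Schapire, Y. Singer, and M. K. Warmuth, "Using and combining predictors that specialize," *STOC*, 1997.

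[17] T. Matsuoka, S. Ito, and N. Ohsaka, "Tracking regret bounds for online submodular optimization," *AISTATS*, 2021.
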